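\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hF}{\widehat{F}}
\DeclareMathOperator{\Ker}{Ker}

\title{A Short Proof of the Huang--Kuo--Li--Lin Convergence Theorem for
Stochastic Continuous-time Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Kuo, Li and Lin solve a stochastic continuous-time algebraic Riccati
equation (SCARE) by freezing its noise terms and solving a classical Riccati
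equation (CARE) at each step. They show that the iterates converge
monotonically from zero and from suitable upper initial matrices, and
R-linearly if a certain spectral radius is less than one. We derive all of
these statements from one comparison lemma, which is proved by completing a
square. The hypotheses are theirs: a positive semidefinite cost with positive
definite control weight, stabilizability, detectability, a kernel condition,
the existence of a positive semidefinite solution $\hX$, and exact inner
solves. Under these hypotheses the same argument gives
$(1-\theta^k)\hX\le X_k\le(1+\beta\theta^k)\hX$ for $k\ge1$, with $\theta<1$,
from every positive semidefinite initial matrix. The spectral radius
assumption is therefore unnecessary.
\end{abstract}

\section{Introduction}
Consider the control system with multiplicative white noise
\[
 dx=(Ax+Bu)\,dt+\sum_{i=1}^r(A_0^ix+B_0^iu)\,dw_i,
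\]
where $A,A_0^i\in\mathbb{R}^{n\times n}$ and
$B,B_0^i\in\mathbb{R}^{n\times m}$, together with the cost
\[
 E\int_0^\infty\begin{bmatrix}x\\u\end{bmatrix}^{\top}M
 \begin{bmatrix}x\\u\end{bmatrix}dt,\qquad
 M=\begin{bmatrix}Q&L\\L^\top&R\end{bmatrix}.
\]
Here $R>0$ and $Q-LR^{-1}L^\top=C^\top C$ for some real matrix $C$.
For symmetric matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite
(PSD). A matrix is stable if its eigenvalues have negative real parts. We
assume the following, except where Section~\ref{sec:complements} says
otherwise.
\begin{description}
\item[(a1)] $(A,B)$ is stabilizable: $A+BF$ is stable for some real $F$.
\item[(a2)] $(C,A)$ is detectable: if $Ay=\lambda y$,
 $\operatorname{Re}\lambda\ge0$ and $Cy=0$, then $y=0$.
\item[(a3)] $\Ker C\subseteq\Ker L^\top\cap\bigcap_{i=1}^r\Ker A_0^i$.
\end{description}

The noise enters through the linear, order-preserving map
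\[
 \Pi(X)=\sum_{i=1}^r\begin{bmatrix}A_0^i&B_0^i\end{bmatrix}^\top X
 \begin{bmatrix}A_0^i&B_0^i\end{bmatrix}.
\]
Partition
\[
 M+\Pi(X)=\begin{bmatrix}Q_c(X)&L_c(X)\\L_c(X)^\top&R_c(X)\end{bmatrix},
\]
and put $A_c=A-BR_c^{-1}L_c^\top$, $G_c=BR_c^{-1}B^\top$ and
$H_c=Q_c-L_cR_c^{-1}L_c^\top$. The stochastic continuous-time algebraic
Riccati equation (SCARE) of the control problem is
\begin{equation}\label{eq:scare}
 \cR(X)\equiv A_c(X)^\top X+XA_c(X)-XG_c(X)X+H_c(X)=0.
\end{equation}

Methods for equations of this type include Newton's method \cite{DH}, its
modifications \cite{Guo,Iv}, and a fixed-point iteration based on a M\"obius
transformation \cite{GL}. Our subject is the FP-CARE\_SDA method of Huang,
Kuo, Li and Lin \cite{HKLL}. Given $X_k\ge0$, it sets $A_k=A_c(X_k)$,
$G_k=G_c(X_k)$, $H_k=H_c(X_k)$ and takes for $X_{k+1}$ the PSD stabilizing
solution of the classical Riccati equation (CARE)
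\begin{equation}\label{eq:care}
 A_k^\top X+XA_k-XG_kX+H_k=0.
\end{equation}
Stabilizing means that $A_k-G_kX_{k+1}$ is stable. The structure-preserving
doubling algorithm (SDA) serves as the solver for \eqref{eq:care}, and, as in
\cite{HKLL}, the analysis treats this solve as exact.

The main convergence result of \cite{HKLL} consists of Theorems 3.3--3.5
there. For a PSD solution $\hX$ of \eqref{eq:scare}, it states the following.
\begin{description}
\item[(I)] If $X_0=0$, then for all $k$ we have $X_k\le X_{k+1}\le\hX$,
 $\cR(X_k)\ge0$, and $A_k-G_k\hX$ is stable. The limit $\hX_-\le\hX$ solves
 \eqref{eq:scare}, and the spectrum of $A_c(\hX_-)-G_c(\hX_-)\hX_-$ lies in
 the closed left half-plane.
\item[(II)] If $X_0\ge\hX$, $\cR(X_0)\le0$ and $A_0-G_0X_0$ is stable, then
 $X_k\ge X_{k+1}\ge\hX$ and $\cR(X_k)\le0$ for all $k$. The limit
 $\hX_+\ge\hX$ solves \eqref{eq:scare} and has the same spectral property.
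\item[(III)] If $X_k\to\hX$ monotonically, and the linearization of the
 iteration at $\hX$ has spectral radius less than one, then
 $\limsup_k\|X_k-\hX\|^{1/k}<1$.
\end{description}
Conditions (a1)--(a3) are the hypotheses of Propositions 2.1 and 2.2 of
\cite{HKLL}, on which these theorems rest. They are collected explicitly in
the authors' subsequent paper \cite[(3.4)]{HKLL2}. The space written $\Ker L$
in both papers must be a subspace of $\mathbb{R}^n$, so we write it as
$\Ker L^\top$. Both papers also impose mean-square stabilizability and
detectability, to obtain existence and uniqueness of $\hX$. We need only its
existence.

The proof in \cite{HKLL} first transfers stabilizability and detectability to
$(A_k,G_k,H_k)$ and shows that a Schur complement of order $2n$ is monotone.
It then obtains (I) and (II) from several different identities for differences
of iterates. For (III) it differentiates $A_c,G_c,H_c$ and uses the implicit
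function theorem. The monotonicity analysis in \cite{HKLL2} is built on the
same lemmas.

We keep $A$ and $B$ fixed and regard \eqref{eq:care} as the CARE with cost
matrix $M+\Pi(X_k)$, which is affine in $X_k$. Lemma~\ref{lem:comparison}
shows that if one cost matrix is at most $t$ times another, then so are the
corresponding solutions. The case $t=1$ gives monotonicity. Values of $t$
tending to $1$ give the rate, because (a3) forces $\Pi(\hX)\le cM$ for some
$c$. No derivatives are taken, and no theorem on Riccati equations is quoted.
Under (a1)--(a3) the conclusions are also stronger: the stability assumption
in (II) and the spectral assumption in (III) can be deleted, the closed
half-plane becomes the open one, $\hX_-=\hX=\hX_+$, and convergence is
R-linear from every $X_0\ge0$.

The tools themselves are old. For $t=1$, Lemma~\ref{lem:comparison} is a form
of the classical comparison theorem of Wimmer \cite{Wi} and of Ran and
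Vreugdenhil \cite{RV}; see \cite{FH} for comparison in the stochastic setting.
We solve the CARE by the argument of Kleinman \cite{Kl} and Wonham \cite{Wo}.
The induction that gives the rate is modeled on the estimate for value
iteration of Lincoln and Rantzer \cite{LR,Ra}, and such scaling arguments go
back to Krasnosel'skii's concave operators \cite{Kr}. Related contraction
estimates were proved by Gaubert and Qu \cite{GQ} for the stochastic Riccati
flow with $M>0$, and by Z.~Huang, Shao, Wang and Zhang \cite{HSWZ} for a
frozen-coefficient iteration for scalar backward stochastic Riccati equations.
Our contribution is to reduce (I)--(III) to this one lemma, and to observe that
(a3) supplies the scaling constant even when $M$ and $\hX$ are singular.

Section~\ref{sec:method} proves the comparison lemma and shows that the
iteration is well defined. Section~\ref{sec:convergence} proves (I)--(III) in
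their stronger form. Section~\ref{sec:complements}, which the proof does not
use, examines the spectral radius and the role of (a3).

\section{The Fixed-Point CARE Method}\label{sec:method}
By a \emph{weight} we mean a real symmetric matrix
$W=\left[\begin{smallmatrix}Q_W&L_W\\L_W^\top&R_W\end{smallmatrix}\right]$,
partitioned like $M$, with $R_W>0$. Every $W\ge M$ is a weight. For a weight
$W$ and a symmetric $X$, define
\begin{align*}
 \cC(X,W)&=A^\top X+XA+Q_W-(XB+L_W)R_W^{-1}(XB+L_W)^\top,\\
 K(X,W)&=-R_W^{-1}(XB+L_W)^\top.
\end{align*}
Write $W_k=M+\Pi(X_k)$. The CARE \eqref{eq:care} is then $\cC(X,W_k)=0$, and
for $X,Y\ge0$,
\begin{equation}\label{eq:dictionary}
\begin{aligned}
 \cR(X)&=\cC(X,M+\Pi(X)),\\
 A_c(Y)-G_c(Y)X&=A+BK(X,M+\Pi(Y)).
\end{aligned}
\end{equation}
For $F\in\mathbb{R}^{m\times n}$ put
\[
 \cL_F(X)=(A+BF)^\top X+X(A+BF),\qquad
 W^F=\begin{bmatrix}I\\F\end{bmatrix}^\top W\begin{bmatrix}I\\F\end{bmatrix}.
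\]
If $A+BF$ is stable, then $\cL_F$ is invertible and
\[
 -\cL_F^{-1}(Z)=\int_0^\infty e^{s(A+BF)^\top}Ze^{s(A+BF)}\,ds.
\]
In that case $\cL_F(X)\le0$ implies $X\ge0$.

Completing the square in $F$ gives, with $K=K(X,W)$,
\begin{equation}\label{eq:square}
 \cL_F(X)+W^F=\cC(X,W)+(F-K)^\top R_W(F-K).
\end{equation}
Thus $\cC(X,W)\le\cL_F(X)+W^F$ for every $F$, with equality at $F=K$. In
particular, for weights $V\le W$,
\begin{equation}\label{eq:monotone}
 \cC(X,V)\le\cL_K(X)+V^K\le\cL_K(X)+W^K=\cC(X,W).
\end{equation}

\begin{proposition}\label{prop:kernel}
We have $M\ge0$, and if
$z=\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]\in\mathbb{C}^{n+m}$
satisfies $z^*Mz=0$, then $Cx=0$ and $u=0$. Moreover, for each symmetric $X$
there is $c>0$ with $\Pi(X)\le cM$.
\end{proposition}
\begin{proof}
For every $z$,
\begin{equation}\label{eq:form}
 z^*Mz=\|Cx\|_2^2+\|R^{1/2}(u+R^{-1}L^\top x)\|_2^2\ge0.
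\end{equation}
If this vanishes, then $Cx=0$, and (a3) gives $u=-R^{-1}L^\top x=0$ and
$A_0^ix=0$ for all $i$. Hence the symmetric matrix $\Pi(X)$ annihilates
$\Ker M$. Since $M$ is positive definite on $(\Ker M)^\perp$, any sufficiently
large $c$ will do.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $W\ge M$, $X\ge0$ and $\cC(X,W)\le0$.
\begin{description}
\item[(a)] $A+BK(X,W)$ is stable.
\item[(b)] Let $V$ be a weight and $Y$ a symmetric matrix with
 $\cC(Y,V)\ge0$. If $V\le tW$ for some $t>0$, then $Y\le tX$.
\end{description}
\end{lemma}
\begin{proof}
Let $F=K(X,W)$, so that $\cL_F(X)+W^F\le0$ by \eqref{eq:square}.

(a). If $(A+BF)y=\lambda y$ with $\operatorname{Re}\lambda\ge0$, then
\[
 0\ge2\operatorname{Re}(\lambda)\,y^*Xy+y^*W^Fy\ge y^*M^Fy\ge0.
\]
Proposition~\ref{prop:kernel} gives $Cy=0$ and $Fy=0$. So $Ay=\lambda y$, and
$y=0$ by (a2).

(b). By \eqref{eq:square}, $\cL_F(Y)+V^F\ge\cC(Y,V)\ge0$. Therefore
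\[
 \cL_F(tX-Y)\le V^F-tW^F\le0,
\]
and $tX-Y\ge0$ because $A+BF$ is stable.
\end{proof}

\begin{theorem}\label{thm:defined}
For $W\ge M$, the equation $\cC(X,W)=0$ has exactly one PSD solution, and this
solution is stabilizing. Hence the iteration is well defined for every
$X_0\ge0$, with $X_k\ge0$ and $W_k\ge M$ for all $k$.
\end{theorem}
\begin{proof}
Stability and uniqueness follow from Lemma~\ref{lem:comparison} with $V=W$ and
$t=1$. Existence is classical; we recall the argument of \cite{Kl}. By (a1),
choose $F_0$ with $A+BF_0$ stable. Given $F_j$ with $A+BF_j$ stable, put
\[
 Y_j=-\cL_{F_j}^{-1}(W^{F_j})\ge0,\qquad F_{j+1}=K(Y_j,W).
\]
Then $\cC(Y_j,W)\le0$ by \eqref{eq:square}, so $A+BF_{j+1}$ is stable by
Lemma~\ref{lem:comparison}(a). Again by \eqref{eq:square},
\[
 \cL_{F_{j+1}}(Y_j-Y_{j+1})=\cC(Y_j,W)\le0.
\]
Thus $Y_j$ decreases to some $X\ge0$, and $F_j\to K(X,W)$. Letting
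$j\to\infty$ in the last equality gives $\cC(X,W)=0$.
\end{proof}

\section{Convergence Analysis for the Fixed-Point CARE Method}
\label{sec:convergence}
Throughout this section (a1)--(a3) hold, $\hX$ is a PSD solution of
\eqref{eq:scare}, and $\hW=M+\Pi(\hX)$. We have
\[
 \cC(X_{k+1},W_k)=0,\qquad\cC(\hX,\hW)=0,\qquad\cC(X_k,W_k)=\cR(X_k).
\]
So each of the pairs $(X_{k+1},W_k)$ and $(\hX,\hW)$ may serve in
Lemma~\ref{lem:comparison} either as $(X,W)$ or as $(Y,V)$. The pair
$(X_k,W_k)$ may serve as $(X,W)$ if $\cR(X_k)\le0$, and as $(Y,V)$ if
$\cR(X_k)\ge0$.

\begin{theorem}\label{thm:up}
Assume {\rm(a1)--(a3)}, let $\hX\ge0$ solve \eqref{eq:scare}, and let $X_0=0$.
\begin{description}
\item[(i)] For all $k\ge0$ we have $X_k\le X_{k+1}\le\hX$ and $\cR(X_k)\ge0$,
 and $A_k-G_k\hX$ is stable.
\item[(ii)] The iterates converge to a PSD solution $\hX_-\le\hX$ of
 \eqref{eq:scare}.
\item[(iii)] $A_c(\hX_-)-G_c(\hX_-)\hX_-$ is stable.
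\end{description}
\end{theorem}
\begin{proof}
(i). Suppose that $X_k\le\hX$ and $\cR(X_k)\ge0$. This holds for $k=0$, since
$\cR(0)=C^\top C$. Then $W_k\le\hW$, and two applications of
Lemma~\ref{lem:comparison}(b) with $t=1$ give $X_k\le X_{k+1}\le\hX$. Hence
$W_{k+1}\ge W_k$, and \eqref{eq:monotone} yields
$\cR(X_{k+1})\ge\cC(X_{k+1},W_k)=0$. This closes the induction. By
\eqref{eq:monotone} we also have $\cC(\hX,W_k)\le\cC(\hX,\hW)=0$, so
$A_k-G_k\hX$ is stable by Lemma~\ref{lem:comparison}(a) and
\eqref{eq:dictionary}.

(ii). The sequence is monotone and bounded, so it converges. Pass to the limit
in $\cC(X_{k+1},W_k)=0$.

(iii). Apply Lemma~\ref{lem:comparison}(a) to $(\hX_-,M+\Pi(\hX_-))$.
\end{proof}

Reversing the inequalities gives the nonincreasing case.

\begin{theorem}\label{thm:down}
Assume {\rm(a1)--(a3)}, let $\hX\ge0$ solve \eqref{eq:scare}, and let
$X_0\ge\hX$ satisfy $\cR(X_0)\le0$.
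\begin{description}
\item[(i)] For all $k\ge0$ we have $X_k\ge X_{k+1}\ge\hX$ and $\cR(X_k)\le0$.
\item[(ii)] The iterates converge to a solution $\hX_+\ge\hX$ of
 \eqref{eq:scare}.
\item[(iii)] $A_c(\hX_+)-G_c(\hX_+)\hX_+$ is stable.
\end{description}
\end{theorem}
\begin{proof}
If $X_k\ge\hX$ and $\cR(X_k)\le0$, then $W_k\ge\hW$, and
Lemma~\ref{lem:comparison}(b) with $t=1$ gives $X_k\ge X_{k+1}\ge\hX$. By
\eqref{eq:monotone}, $\cR(X_{k+1})\le\cC(X_{k+1},W_k)=0$. This proves (i) by
induction. Parts (ii) and (iii) follow exactly as in Theorem~\ref{thm:up}.
\end{proof}

We now use the freedom in $t$. Given $X_0\ge0$,
Proposition~\ref{prop:kernel} provides constants $c>0$ and $\beta\ge0$ such
that
\begin{equation}\label{eq:constants}
 \Pi(\hX)\le cM,\qquad\theta=\frac{c}{1+c}\in(0,1),\qquad
 \Pi(X_0)\le\beta\theta M.
\end{equation}
The constant $\theta$ does not depend on $X_0$, and for $X_0=0$ we may take
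$\beta=0$.

\begin{theorem}\label{thm:rate}
Assume {\rm(a1)--(a3)}, let $\hX\ge0$ solve \eqref{eq:scare}, and let
$X_0\ge0$ be arbitrary. With $\theta$ and $\beta$ as in \eqref{eq:constants},
\begin{equation}\label{eq:rate}
 (1-\theta^k)\hX\le X_k\le(1+\beta\theta^k)\hX\qquad(k\ge1).
\end{equation}
Consequently $\limsup_k\|X_k-\hX\|^{1/k}\le\theta<1$ in every matrix norm, and
$\hX$ is the only PSD solution of \eqref{eq:scare}.
\end{theorem}
\begin{proof}
Since $M=\hW-\Pi(\hX)$, the inequality $\Pi(\hX)\le cM$ says that
\begin{equation}\label{eq:theta}
 \Pi(\hX)\le\theta\hW.
\end{equation}
We prove \eqref{eq:rate} by induction, together with
\begin{equation}\label{eq:weights}
 (1-\theta^k)\hW\le W_{k-1}\le(1+\beta\theta^k)\hW.
\end{equation}
For $k=1$, \eqref{eq:weights} holds because
\[
 (1-\theta)\hW\le M\le W_0\le(1+\beta\theta)M\le(1+\beta\theta)\hW.
\]
Assume \eqref{eq:weights} for some $k\ge1$. Compare the pairs $(\hX,\hW)$ and
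$(X_k,W_{k-1})$ by Lemma~\ref{lem:comparison}(b), in one direction with
$t=(1-\theta^k)^{-1}$ and in the other with $t=1+\beta\theta^k$. This gives
\eqref{eq:rate} for the same $k$. Since $W_k-\hW=\Pi(X_k-\hX)$, it follows from
\eqref{eq:rate} and \eqref{eq:theta} that
\[
 -\theta^{k+1}\hW\le-\theta^k\Pi(\hX)\le W_k-\hW
 \le\beta\theta^k\Pi(\hX)\le\beta\theta^{k+1}\hW,
\]
which is \eqref{eq:weights} for $k+1$.

By \eqref{eq:rate}, $\|X_k-\hX\|_2\le\max(1,\beta)\,\theta^k\|\hX\|_2$, and all
matrix norms are equivalent. Finally, the sequence $\{X_k\}$ does not depend on
the choice of $\hX$, so any two PSD solutions coincide.
\end{proof}

Theorems~\ref{thm:up}, \ref{thm:down} and \ref{thm:rate} contain (I), (II) and
(III), respectively, and show that $\hX_-=\hX=\hX_+$. This completes the proof
of the main result.

\section{The Spectral Radius and the Kernel Condition}\label{sec:complements}
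Let $\hX\ge0$ solve \eqref{eq:scare}. On the space of symmetric matrices define
\[
 \hF=K(\hX,\hW),\qquad\Psi(Z)=\Pi(Z)^{\hF},\qquad T=-\cL_{\hF}^{-1}\Psi.
\]
The inverse exists by Lemma~\ref{lem:comparison}(a). Expanding $\hF$ shows that
$\cL_{\hF}$ and $\Psi$ are the operators $\cL_{\hX}$ and $\Psi_{\hX}$ of
\cite{HKLL}. So the assumption in (III) is $\rho(T)<1$. We show that $\rho(T)$
bounds the asymptotic rate, and that the assumption is a consequence of
(a1)--(a3).

\begin{proposition}\label{prop:rho}
Assume {\rm(a1)--(a3)} and let $\hX\ge0$ solve \eqref{eq:scare}.
\begin{description}
\item[(i)] If $X_k\to\hX$, then $\limsup_k\|X_k-\hX\|^{1/k}\le\rho(T)$.
\item[(ii)] $\rho(T)\le\theta<1$, with $\theta$ as in \eqref{eq:constants}.
\end{description}
\end{proposition}
\begin{proof}
(i). Put $E_k=X_k-\hX$ and $D_k=\hF-K(X_{k+1},W_k)$. Since $K$ is Lipschitz
near $(\hX,\hW)$, we have $D_k=O(\|E_k\|+\|E_{k+1}\|)$. Write
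\eqref{eq:square} with $F=\hF$ at $(X_{k+1},W_k)$ and at $(\hX,\hW)$, and
subtract:
\[
 \cL_{\hF}(E_{k+1})+\Psi(E_k)=D_k^\top R_c(X_k)D_k.
\]
Hence $E_{k+1}=T(E_k)+O(\|E_k\|^2+\|E_{k+1}\|^2)$. For $0<\varepsilon<1$,
choose a norm whose induced operator norm satisfies
$\|T\|\le\rho(T)+\varepsilon$. For all large $k$ we then have
$(1-\varepsilon)\|E_{k+1}\|\le(\rho(T)+2\varepsilon)\|E_k\|$. The upper limit
in (i) is independent of the norm, so letting $\varepsilon\to0$ proves the
claim.

(ii). The map $T$ preserves order, and $\hX=-\cL_{\hF}^{-1}(\hW^{\hF})$. So
\eqref{eq:theta} gives $T(\hX)\le\theta\hX$. By
Proposition~\ref{prop:kernel}, $\Pi(I)\le c'M\le c'\hW$ for some $c'>0$, whence
$T(I)\le c'\hX$. If $-I\le Z\le I$, it follows that
$\pm T^{k+1}(Z)\le c'\theta^k\hX$ for all $k\ge0$. Therefore
$\rho(T)\le\theta$.
\end{proof}

\begin{remark}\label{rem:weak}
Conditions (a2) and (a3) together imply
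\begin{description}
\item[(a2$'$)] $(C,A-BR^{-1}L^\top)$ is detectable.
\end{description}
This weaker condition suffices for Lemma~\ref{lem:comparison}(a). Indeed, in
its proof, $y^*M^Fy=0$ and \eqref{eq:form} give $Cy=0$ and
$Fy=-R^{-1}L^\top y$. Thus $(A-BR^{-1}L^\top)y=\lambda y$, and $y=0$. The only
other use of (a2) or (a3) is the bound $\Pi(X)\le cM$, which enters only
Theorem~\ref{thm:rate} and Proposition~\ref{prop:rho}(ii). Hence
Theorems~\ref{thm:defined}, \ref{thm:up} and \ref{thm:down} and
Proposition~\ref{prop:rho}(i) hold under (a1) and (a2$'$) alone. So do
(I)--(III) as originally stated.
\end{remark}

In the following examples $n=m=r=1$, $R=1$ and $B_0^1=0$.

\begin{example}
The lower bound in \eqref{eq:rate} can be attained at every step. Take
$A=-\frac12$, $Q=1$, $B=L=0$ and $A_0^1=\sqrt q$ with $0<q<1$. Then
$X_{k+1}=1+qX_k$ and $\hX=1/(1-q)$. We may take $c=q/(1-q)$, so that
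$\theta=q$. From $X_0=0$ we get $X_k=(1-\theta^k)\hX$.
\end{example}

\begin{example}
Theorem~\ref{thm:rate} does not extend to the setting of
Remark~\ref{rem:weak}. Take $A=-\frac12$, $B=A_0^1=1$ and $Q=L=0$. Conditions
(a1), (a2) and (a2$'$) hold, but (a3) fails. Here $\cR(X)=-X^2$, $\hX=0$ and
$X_{k+1}+X_{k+1}^2=X_k$. Starting from $X_0=1$, we find
$X_{k+1}^{-1}-X_k^{-1}=X_{k+1}/X_k\le1$. Hence $X_k\ge1/(k+1)$, and the
convergence is not R-linear.
\end{example}

\begin{example}
Statement (I) is false under (a1) and (a2) alone. Take $A=-1$, $B=1$, $L=-2$,
$Q=4$ and $A_0^1=0$. Then $\cR(X)=2X-X^2$, so $\hX=0$ is a PSD solution.
However, the stabilizing solution of \eqref{eq:care} is $X_1=2>\hX$.
\end{example}

\section{Conclusions}
Written in terms of the weight $M+\Pi(X_k)$, the convergence theory of
FP-CARE\_SDA follows from the identity \eqref{eq:square} and
Lemma~\ref{lem:comparison}. Under (a1)--(a3), a PSD solution of the SCARE is
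unique if it exists, and the exact iteration then converges to it R-linearly
from every PSD initial matrix. The convergence is monotone from the two kinds
of initial matrices considered in \cite{HKLL}. We have not treated inexact
inner solves or the Newton-type methods of that paper.

\end{document}
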